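\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{geometry}
\usepackage{amsmath,amssymb,times}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\bp}{\noindent{\bf Proof.}\ }
\newcommand{\ep}{\hfill $\Box$\medskip}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\title{A Short Regret Analysis of Optimal Rate Sampling\\ in Stationary Environments}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An 802.11 transmitter has to learn, from the successes and failures of its packets, which rate gives the highest throughput. For stationary channels whose throughput is unimodal in the rate, Combes, Proutiere, Yun, Ok and Yi showed that their algorithm ORS (Optimal Rate Sampling) has regret at most $(1+\epsilon)c(\theta)\log T+O(\log\log T)$ after $T$ slots, where $c(\theta)$ is the constant in their asymptotic lower bound. We give a short, self-contained proof of this theorem for the same algorithm. Its only probabilistic step bounds the mean of one explicit random variable by the binomial formula. The rest is deterministic counting, and no martingale, stopping time or earlier analysis of KL-UCB is needed. The proof replaces the $O(\log\log T)$ term by a constant. It applies to Bernoulli outcomes with throughputs unimodal on any finite graph, to any exploration constant $c\ge0$, and to any period $p\ge2$ for the forced selection of the empirically best rate.
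\end{abstract}

\section{Introduction}

A wireless transmitter chooses a rate for every packet. High rates carry more data but fail more often, and the failure probabilities are unknown. A rate sampling algorithm estimates them from acknowledgements alone, and so faces a Multi-Armed Bandit (MAB) problem. Its \emph{regret} is the throughput lost by not using the best rate throughout.

Combes, Proutiere, Yun, Ok and Yi \cite{ors} observed that the throughput is typically unimodal in the rate, and designed ORS to exploit this. ORS keeps track of a \emph{leader}, the rate with the best empirical throughput. It selects the leader periodically, and otherwise selects the rate with the largest upper confidence index among the leader and its neighbours. Their main theorem \cite[Theorem 6.1]{ors} says that, on a stationary unimodal channel, the regret of ORS matches an asymptotic lower bound involving only the neighbours of the best rate.

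The difficult part is to show that a sub-optimal rate is seldom the leader. The proof in \cite[Appendices C and D]{ors} introduces five sets of slots, and maps one of them into three others by a map that is at most twelve-to-one. The sets are controlled by a concentration inequality at stopping times, two deviation lemmas derived from it, and the self-normalised inequality of Garivier and Capp\'e \cite{gc}. The slots led by the best rate are then handled by appeal to the regret analysis of KL-UCB.

We replace all of this by two observations. First, one random variable $W$ of finite mean controls the estimation errors of all rates at all sample sizes. Once a rate has led a constant times $W$ slots, its estimate is accurate whenever it leads again, and no index is then far below the corresponding true throughput.

Second, the leader's estimate is an upper bound on \emph{all} the estimates. If the leader is sub-optimal and accurately estimated, the index of a better neighbour therefore exceeds every estimate by a fixed margin. The rate that wins the comparison of indices must have a wide confidence interval, so it has only logarithmically many samples. This cannot happen often. If a sub-optimal rate leads $m$ times, we obtain
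\[
m\le O(W)+m/2+O(\log m),
\]
and hence $m=O(W)$. We never need to know which rate was selected in these slots, or whether it was well estimated.

\medskip\noindent
{\bf Contributions and paper organisation.}
\begin{enumerate}
\item Section \ref{sec:related} reviews earlier analyses and identifies the ideas taken from them. Section \ref{sec:model} describes the stationary model.
\item Section \ref{sec:low} recalls the lower bound of \cite{ors} for a single transmission mode. A standard proof is included in Appendix \ref{app:low}. Nothing else depends on it.
\item Section \ref{sec:ors} states the regret bound for ORS under unimodality on a graph. The remainder is a constant, and the bound follows from an almost sure bound valid for all horizons at once.
\item Appendices \ref{app:main} and \ref{app:leader} contain the whole proof of this bound, which is our contribution. They invoke no result from the bandit literature.
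\end{enumerate}

\section{Related work}\label{sec:related}

\subsection{Rate sampling and unimodal bandits}

{\bf Analyses of ORS and its relatives.} Unimodal bandits on graphs were studied by Yu and Mannor \cite{ym}. From \cite{ors} we keep the decomposition of the regret according to the leader, the use of forced selections to estimate the leader, and the comparison with a better neighbour through Pinsker's inequality. Combes and Proutiere \cite{osub} analyse OSUB, the version of ORS with equal rates, by the method of \cite{ors}. Their theorem already states a constant bound on the expected number of selections of arms not adjacent to the best one. A similar decomposition gives an $O(\log\log T)$ bound on sub-optimal leaders in online ranking \cite{unirank}. Trinh et al.\ \cite{uts} analyse a Thompson sampling variant. They point out that even the slots led by the best arm need care, since its neighbours are also sampled under other leaders. Our counting uses total sample sizes, so this causes no extra work.

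\medskip\noindent
{\bf Modified algorithms.} The most concise earlier optimality proofs that we know for unimodal bandits are those of Saber, M\'enard and Maillard \cite{smm20,smm21}. They concern different algorithms, IMED-UB and KLUCB-UB, whose indices contain the logarithm of the arm's own sample size, and they do not give the theorem for ORS. These proofs also derive deterministic inequalities from the selection rule, and they use the fact that the leader's estimate dominates that of a better neighbour. They then define several families of bad slots and bound their expected sizes by concentration estimates. Here the algorithm is unchanged, and the only expectation to estimate is that of $W$, which does not involve the algorithm.

\subsection{Stochastic MAB problems}

Logarithmic lower bounds go back to Lai and Robbins \cite{lr}. Appendix \ref{app:low} follows the method of Garivier, M\'enard and Stoltz \cite{gms}.

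The ingredients of our probabilistic step are known. The computation in Lemma \ref{lem:W} is the method of types \cite[Section 11.1]{ct}. Controlling an underestimated index by a sum over sample sizes of exponentiated empirical divergences is a technique of Honda and Takemura \cite{ht}. Honda \cite{honda} applies it to KL-UCB and KL-UCB+, together with an inequality like (\ref{eq:kl}) below, and Lemma \ref{lem:dev}(iii) adapts that argument. Lattimore and Szepesv\'ari \cite[Chapter 10]{ls} analyse KL-UCB through an integrable random time after which the best arm's index stays nearly optimistic. What we add is the use of one such variable for every estimate that ORS needs, and the counting argument of Appendix \ref{app:leader}.

\section{Models and Objectives}\label{sec:model}

\subsection{Channel model}

We use the slotted system of \cite[Section 4]{ors}, in which the main theorem of that paper is stated. There are $K\ge2$ decisions, each a rate or a (mode, rate) pair. Decision $k$ has a known rate $r_k>0$. Given the past, a transmission using $k$ succeeds with an unknown probability $\theta_k\in[0,1]$, which does not change over time. The $i$-th use of $k$ earns $r_kX_k(i)$, where $(X_k(i))_{i\ge1}$ are i.i.d.\ Bernoulli variables of mean $\theta_k$. The throughput of $k$ is $\mu_k=r_k\theta_k$.

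\subsection{Structural properties}

The decisions are the vertices of a known undirected graph $G$. Let $\cN(k)$ consist of $k$ and its neighbours.

\begin{assumption}[Unimodality]\label{as:uni}
There is a decision $k^\star$ such that every $k\ne k^\star$ has a neighbour $k'$ with $\mu_{k'}>\mu_k$.
\end{assumption}

Equivalently, every decision is joined to $k^\star$ by a path of strictly increasing throughput. In particular $k^\star$ is the unique best decision. Write $\mu^\star=\mu_{k^\star}$ and $\Delta_k=\mu^\star-\mu_k$.

In the \emph{single-mode} model, $r_1<\dots<r_K$ and $G$ is the path $1,2,\dots,K$. Assumption \ref{as:uni} then says that $\mu_k$ increases strictly up to $k^\star$ and decreases strictly afterwards. As in \cite{ors}, $\mathcal U$ denotes the set of such $\theta$, and $\mathcal T$ the set of $\theta$ with $\theta_1\ge\dots\ge\theta_K$.

\subsection{Objective}

Let $k(n)$ be the decision in slot $n$, and $t_k(n)$ the number of selections of $k$ before slot $n$. The aim is to minimise the regret
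\[
R(T)=\sum_{k\ne k^\star}\Delta_k\,\EE[t_k(T+1)].
\]

\section{Lower bound on regret}\label{sec:low}

Let $I(x,y)=x\log\frac xy+(1-x)\log\frac{1-x}{1-y}\in[0,\infty]$ be the Kullback--Leibler (KL) divergence between Bernoulli laws, with the usual conventions at $0$ and $1$. Define
\[
N^\star=\{k\in\cN(k^\star)\setminus\{k^\star\}: r_k>\mu^\star\},
\qquad
c(\theta)=\sum_{k\in N^\star}\frac{\Delta_k}{I(\theta_k,\mu^\star/r_k)}.
\]
This is the constant of \cite{ors}. The sum there also includes neighbours with $r_k=\mu^\star$, but their terms vanish because $I(\theta_k,1)=\infty$.

In the single-mode model, call an algorithm \emph{uniformly good} if $R(T)=o(T^\alpha)$ for every $\alpha>0$ and every parameter in $\mathcal T\cap\mathcal U$.

\begin{theorem}[{\cite[Theorem 5.1]{ors}}]\label{th:low}
In the single-mode model, every uniformly good algorithm satisfies $\liminf_{T\to\infty}R(T)/\log T\ge c(\theta)$ for every $\theta\in\mathcal T\cap\mathcal U$.
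\end{theorem}

\section{Asymptotically Optimal Rate Selection}\label{sec:ors}

\subsection{ORS algorithm}

Fix a real $c\ge0$ and an integer $p\ge2$, and put $f(l)=\log l+c\log\log l$ for $l\ge3$. For $s\ge1$ and $n>K$, let
\[
\bar X_{k,s}=\frac1s\sum_{i=1}^sX_k(i),\qquad
\hat\theta_k(n)=\bar X_{k,t_k(n)},\qquad
\hat\mu_k(n)=r_k\hat\theta_k(n).
\]
The leader $L(n)$ is a decision maximising $\hat\mu_k(n)$. Let $l(n)$ be the number of slots $n'$ with $K<n'<n$ and $L(n')=L(n)$. When $l(n)\ge3$, the index of $k$ is
\[
b_k(n)=\max\big\{q\in[0,r_k]:\ t_k(n)\,I\big(\hat\theta_k(n),q/r_k\big)\le f(l(n))\big\}.
\]

\begin{center}
\fbox{\begin{minipage}{0.92\linewidth}
{\bf Algorithm 1} ORS \cite{ors}, with period $p$

\smallskip
In slots $n=1,\dots,K$, take $k(n)=n$. In each slot $n>K$:
\begin{itemize}
\item if $l(n)\equiv1\pmod p$, the slot is \emph{forced}: take $k(n)=L(n)$;
\item otherwise take $k(n)\in\arg\max_{k\in\cN(L(n))}b_k(n)$.
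\end{itemize}
\end{minipage}}
\end{center}
Ties may be broken by any rule. In an unforced slot with $l(n)\le2$, where the index formula need not make sense, any choice in $\cN(L(n))$ is allowed.

\begin{theorem}\label{th:main}
Suppose that Assumption \ref{as:uni} holds, and run Algorithm 1 with $c\ge0$ and $p\ge2$. For every $\epsilon>0$ there is $C<\infty$, depending only on $\epsilon,\theta,G,c,p$ and the rates, such that
\[
R(T)\le(1+\epsilon)\,c(\theta)\log T+C\qquad\text{for all }T\ge1.
\]
In particular, $\limsup_{T\to\infty}R(T)/\log T\le c(\theta)$.
\end{theorem}

The single-mode model with $p=3$ gives \cite[Theorem 6.1]{ors}, with $O(1)$ in place of $O(\log\log T)$ and without the hypothesis $\theta\in\mathcal T$. Success probabilities $0$ and $1$ are allowed, as are neighbours with $r_k=\mu^\star$. When $c(\theta)=0$, the regret is bounded.

\subsection{Extension to MIMO systems}

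The algorithm G-ORS of \cite[Section 8]{ors} is Algorithm 1 on a graph of (mode, rate) pairs, with $p$ equal to the maximum degree. Here, as for ORS, we read the leader as belonging to its own neighbourhood. Assumption \ref{as:uni} makes $G$ connected, so its maximum degree is at least $2$ when $K\ge3$. Theorem \ref{th:main} then also gives \cite[Theorem 8.2]{ors}. For $K=2$ that choice of period would force every slot, and one should take $p\ge2$ instead.

\section{Conclusion}

On stationary unimodal channels, the regret bound for ORS follows from one binomial computation and two counts of slots, one for the optimal leader and one for the others. We have not tried to make the constant $C$ small, and we have not treated the sliding-window algorithms that \cite{ors} proposes for changing channels.

\appendix

\section{Proof of Theorem \ref{th:low}}\label{app:low}

We use \cite[inequality (6)]{gms}: for any algorithm, any parameters $\theta,\lambda$, and any $[0,1]$-valued variable $Z$ determined by the first $T$ slots,
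\begin{equation}\label{eq:gms}
\sum_j\EE_\theta[t_j(T+1)]\,I(\theta_j,\lambda_j)\ge I(\EE_\theta Z,\EE_\lambda Z).
\end{equation}
Fix $k\in N^\star$ and $y\in(\mu^\star/r_k,1)$. If $k=k^\star-1$, put $S_k=\{1,\dots,k\}$. If $k=k^\star+1$, put $S_k=\{k\}$ and also require $y<\theta_{k^\star}$, which is possible since $r_k>r_{k^\star}$. Let $\lambda_j=\max(\theta_j,y)$ for $j\in S_k$, and $\lambda_j=\theta_j$ otherwise. In both cases $\lambda$ is non-increasing, and $r_j\lambda_j$ increases strictly up to $j=k$ and decreases strictly afterwards. So $\lambda\in\mathcal T\cap\mathcal U$, with best rate $k$.

Take $Z=t_{k^\star}(T+1)/T$. Uniform goodness gives $\EE_\theta Z\to1$ and $\EE_\lambda Z=o(T^{\alpha-1})$ for all $\alpha>0$. Since $I(a,b)\ge a\log(1/b)-\log2$, the right side of (\ref{eq:gms}) is at least $(1-o(1))\log T$. For $j\in S_k$ we have $\Delta_j\ge\Delta_k$, and $\theta_j\ge\theta_k$ gives $I(\theta_j,\lambda_j)\le I(\theta_k,y)$. Hence
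\[
\liminf_{T\to\infty}\frac1{\log T}\sum_{j\in S_k}\Delta_j\EE_\theta[t_j(T+1)]\ge\frac{\Delta_k}{I(\theta_k,y)}.
\]
Let $y\downarrow\mu^\star/r_k$ and sum over $k\in N^\star$. The sets $S_k$ are disjoint, so the theorem follows.\ep

\section{Proof of Theorem \ref{th:main}}\label{app:main}

{\bf Notations.} A \emph{constant} is a deterministic number depending only on $\epsilon,\theta,G,c,p$ and the rates. Put $\bar r=\max_kr_k$ and $D=2\bar rp^{1/4}$.

We count slots in two ways. The successive slots led by a given decision have $l(n)=0,1,2,\dots$, so at most $a+1$ of them have $l(n)<a$. The successive slots $n>K$ that select $k$ have $t_k(n)=1,2,\dots$, so
\begin{equation}\label{eq:count}
\#\{n>K:\ k(n)=k,\ t_k(n)\le a\}\le a\qquad(a\ge0).
\end{equation}

\subsection{KL divergence}

We have $\partial_uI(x,u)=\frac{u-x}{u(1-u)}$ and $u(1-u)\le\frac14$. Integrating from $y$ to $z$ gives
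\begin{equation}\label{eq:kl}
I(x,z)\ge I(x,y)+2(z-y)^2\qquad\text{whenever $y$ lies between $x$ and $z$.}
\end{equation}
The case $y=x$ is Pinsker's inequality. Clearly $b_k(n)\ge\hat\mu_k(n)$. Since $I(x,\cdot)$ increases on $[x,1]$, for every $y\ge\hat\theta_k(n)$ we have
\begin{equation}\label{eq:index}
b_k(n)\ge r_ky\quad\Longleftrightarrow\quad y\le1\ \text{ and }\ t_k(n)\,I(\hat\theta_k(n),y)\le f(l(n)).
\end{equation}

\subsection{Deviation bounds}

\begin{lemma}\label{lem:W}
There is a random variable $W\ge1$ with $\EE[W]\le3K$ such that
\begin{equation}\label{eq:W}
s\,I(\bar X_{k,s},\theta_k)\le\log(Ws^3)\qquad\text{for all $k$ and all $s\ge1$.}
\end{equation}
\end{lemma}

\bp
Put
\[
W=\sum_{k=1}^K\sum_{s\ge1}s^{-3}\exp\big(sI(\bar X_{k,s},\theta_k)\big).
\]
Since $W$ is at least each of its terms, (\ref{eq:W}) holds and $W\ge1$. If $\bar X_{k,s}$ takes the value $x=i/s$ with positive probability, then
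\[
\PP[\bar X_{k,s}=x]\,e^{sI(x,\theta_k)}=\binom si x^i(1-x)^{s-i}\le1.
\]
There are at most $s+1$ such values, so $\EE[W]\le K\sum_{s\ge1}(s+1)s^{-3}\le3K$.
\ep

From now on we fix an outcome with $W<\infty$ and argue deterministically.

\begin{lemma}\label{lem:dev}
For $\delta>0$, put $A_\delta=3+\sup_{s\ge1}s^3e^{-2s\delta^2}$. For all $k$ and all $n>K$:
\begin{itemize}
\item[(i)] if $t_k(n)\ge W$, then $|\hat\theta_k(n)-\theta_k|\le2\,t_k(n)^{-1/4}$;
\item[(ii)] if $L(n)=k$ and $l(n)\ge pW$, then $|\hat\mu_k(n)-\mu_k|\le D\,l(n)^{-1/4}$;
\item[(iii)] if $l(n)\ge A_\delta W$, then $b_k(n)\ge\mu_k-r_k\delta$.
\end{itemize}
\end{lemma}

\bp
Write $s=t_k(n)$, $x=\hat\theta_k(n)$ and $l=l(n)$.

(i) Pinsker's inequality and (\ref{eq:W}) give $2s(x-\theta_k)^2\le4\log s\le4\sqrt s$.

(ii) The initial slot and the forced slots give $s\ge1+(l-1)/p\ge l/p\ge W$. Apply (i).

(iii) If $x\ge\theta_k-\delta$, use $b_k(n)\ge r_kx$. Otherwise (\ref{eq:kl}) and (\ref{eq:W}) give
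\[
sI(x,\theta_k-\delta)\le\log(Ws^3)-2s\delta^2\le\log(A_\delta W)\le f(l),
\]
and (\ref{eq:index}) applies.
\ep

\subsection{Regret bound}

The slots with a sub-optimal leader are covered by the next result, proved in Appendix \ref{app:leader}.

\begin{theorem}\label{th:leader}
Under the hypotheses of Theorem \ref{th:main}, there is a constant $C_1$ such that each $k\ne k^\star$ is the leader in at most $C_1W$ slots of the entire run.
\end{theorem}

Fix $k\ne k^\star$ and $T\ge1$. Let $A\ge\max(3,p)$ be a constant, to be taken large. Among the slots $n\le T$ that select $k$, discard the initial one and those in which
\[
L(n)\ne k^\star,\qquad\text{or}\qquad L(n)=k^\star\text{ and }l(n)<AW,\qquad\text{or}\qquad t_k(n)<AW.
\]
This discards at most $1+KC_1W+(AW+1)+AW$ slots.

Let $n$ be a remaining slot, and write $l=l(n)$. Its leader is $k^\star\ne k$, so it is unforced and $k\in\cN(k^\star)$. By the selection rule and Lemma \ref{lem:dev}(ii),
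\[
b_k(n)\ge b_{k^\star}(n)\ge\hat\mu_{k^\star}(n)\ge\mu^\star-Dl^{-1/4}.
\]
Put $x=\hat\theta_k(n)$ and $y=(\mu^\star-Dl^{-1/4})/r_k$. Both $t_k(n)$ and $l$ are at least $AW\ge A$. Using Lemma \ref{lem:dev}(i) for $x$, we get
\[
|x-\theta_k|\le2A^{-1/4},\qquad|y-\mu^\star/r_k|\le DA^{-1/4}/r_k.
\]
These bounds and $l\ge A$ let us choose $A$ below independently of $n$, $T$ and the outcome. Since $\theta_k<\mu^\star/r_k$, we have $x<y$ for large $A$, and (\ref{eq:index}) yields
\begin{equation}\label{eq:key}
y\le1\qquad\text{and}\qquad t_k(n)\,I(x,y)\le f(l).
\end{equation}

\noindent\underline{Case $r_k>\mu^\star$.} Here $k\in N^\star$. The function $I$ is finite, positive and continuous at $(\theta_k,\mu^\star/r_k)$, and $f(l)/\log l\to1$ as $l\to\infty$. Since $A\le l\le T$, for large $A$ we get
\[
t_k(n)\le\frac{(1+\epsilon)\log T}{I(\theta_k,\mu^\star/r_k)}.
\]
By (\ref{eq:count}), the right side also bounds the number of remaining slots.

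\medskip\noindent\underline{Case $r_k<\mu^\star$.} For large $A$ we have $y>1$, contrary to (\ref{eq:key}). No slot remains.

\medskip\noindent\underline{Case $r_k=\mu^\star$.} Here $\theta_k<1$ and $1-y=Dl^{-1/4}/r_k$. The binary entropy is at most $\log2$, so for large $A$,
\[
I(x,y)\ge(1-x)\log\frac1{1-y}-\log2\ge\frac{1-\theta_k}5\log l,
\qquad f(l)\le2\log l.
\]
Then (\ref{eq:key}) gives $t_k(n)\le10/(1-\theta_k)$, which contradicts $t_k(n)\ge A$ for large $A$. No slot remains.

\medskip
Now add back the discarded slots and use $W\ge1$. There is a constant $C_2$ such that, almost surely, for all $T\ge1$ and all $k\ne k^\star$,
\[
t_k(T+1)\le C_2W+
\begin{cases}
\dfrac{(1+\epsilon)\log T}{I(\theta_k,\mu^\star/r_k)}&\text{if }k\in N^\star,\\[3mm]
0&\text{otherwise.}
\end{cases}
\]
Multiply by $\Delta_k$, sum over $k$, and take expectations. Since $\EE[W]\le3K$, this proves Theorem \ref{th:main}.\ep

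\section{Proof of Theorem \ref{th:leader}}\label{app:leader}

Fix $k\ne k^\star$ and a neighbour $k'$ with $\mu_{k'}>\mu_k$. Put $\delta=(\mu_{k'}-\mu_k)/(3\bar r)$, and choose a constant $A\ge\max(p,A_\delta)$ with $DA^{-1/4}\le\bar r\delta$.

Consider an unforced slot $n$ with $L(n)=k$ and $l(n)\ge AW$, and let $j=k(n)$. The leader has the largest estimate, and $j$ has the largest index in $\cN(k)$. So Lemma \ref{lem:dev}(ii) and (iii) give
\[
\hat\mu_j(n)\le\hat\mu_k(n)\le\mu_k+\bar r\delta,
\qquad
b_j(n)\ge b_{k'}(n)\ge\mu_{k'}-\bar r\delta=\mu_k+2\bar r\delta.
\]
Thus $b_j(n)/r_j-\hat\theta_j(n)\ge\delta$. By Pinsker's inequality and the definition of the index,
\begin{equation}\label{eq:few}
t_j(n)\le\frac{f(l(n))}{2\delta^2}.
\end{equation}

Suppose that $k$ leads in at least $m\ge3$ slots. The first $m$ of them have $l(n)=0,\dots,m-1$. At most $AW+1$ of these have $l(n)<AW$, and at most $m/2$ are forced, since $p\ge2$. By (\ref{eq:few}), each of the others selects some $j$ with $t_j(n)\le f(m)/(2\delta^2)$. Applying (\ref{eq:count}) to each $j$, we obtain
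\[
m\le AW+1+\frac m2+\frac{Kf(m)}{2\delta^2}.
\]
Since $f(m)=o(m)$, there is a constant $m_0\ge3$ such that $1+Kf(m)/(2\delta^2)\le m/4$ for all $m\ge m_0$. Hence $m\le\max(m_0,4AW)\le(m_0+4A)W$. Take for $C_1$ the largest value of $m_0+4A$ over $k\ne k^\star$.\ep

\end{document}
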